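# Information-Theoretic Separations between Transductive and Inductive Learning and their Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information about its training set a learner can avoid revealing by seeing the test features. Consider $m$ training examples, $m$ test examples and a possibly partial concept class of VC dimension $d$. We first solve the realizable inductive problem up to constants. In the worst case over classes, the least evaluated conditional mutual information compatible with error $\varepsilon$ is $\Theta(d/\log(\varepsilon m/d))$ for all $16d/m\le\varepsilon\le1/4$. In the agnostic case, at fixed accuracy, it is $\Theta(d)$ however large $m$ is. At fixed accuracy a transductive learner needs only $\Theta(d^2/m)$, even if its whole hypothesis is observed. Transduction therefore reaches a given information level with exponentially fewer examples in the realizable case, and reaches levels that induction never does in the agnostic case. For regression classes with fat-shattering dimension $r^{-p}$, the best worst-case rate that information bounds can certify is $m^{-1/\max(2,p+1)}$ with transduction and $m^{-1/(p+2)}$ without it, up to logarithms. We apply these results to regression with bounded variation and to node classification.

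## 1 Introduction

An inductive learner turns labeled examples into a rule that must serve every future input. Information theory explains the success of such a rule by how little it reveals about those examples [19, 25]. In the conditional version of this theory, one fixes a pool of examples and measures what the output says about which half was used for training [21]. The evaluated version observes only the losses on the pool, and it is strong enough to recover the optimal realizable rate of every VC class [14].

A transductive learner is also shown the features of the test examples. Vapnik [24] argued that this should help, because predicting at given points is a smaller task than learning a function. Worst-case risk gives this view little support: for realizable VC classes, both kinds of learner have optimal error of order $d/m$ [15, 23]. Tang and Liu [22] carried the information-theoretic bounds over to transduction, found that they keep their inductive form, and asked for matching lower bounds. Their framework puts both kinds of learner on one scale and so raises a sharper question. *Can an accurate transductive learner reveal much less than every accurate inductive learner?*

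Existing results do not settle this, for three reasons. First, the classical lower bounds [7, 18] observe the whole hypothesis, which an inductive learner has to define far from the data. A like-for-like comparison should observe only what happens on the pool. Second, the lower bounds that observe only losses concern one algorithm [13], or proper learners at the optimal sample size [27]. Third, the best general upper bound on evaluated information [14] does not improve when data become plentiful.

In this paper we answer the question affirmatively and find the size of the gap. The table gives the order of the least information, in the worst case over partial classes of VC dimension $d$, for a fixed small excess risk and $m\ge Cd$. Every entry is both an upper and a lower bound.

| Learner | Losses on the pool observed | Whole hypothesis observed |
|---|---|---|
| Inductive, realizable | $d/\log(m/d)$ | $d$ |
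| Inductive, agnostic | $d$ | $d$ |
| Transductive, agnostic | $d^2/m$ | $d^2/m$ |

Our main contributions are the following.

- We determine the trade-off between accuracy and evaluated information for realizable inductive learning. The upper bound comes from a new learner that averages over subsample sizes. The lower bound holds for every randomized and improper learner.
- We separate transduction from induction, exponentially in the realizable case and infinitely in the agnostic case. This holds even when the inductive learner is charged only for its losses and the transductive learner is charged for its whole hypothesis.
- We show that the separation changes the exponent of the learning rate that information bounds can certify.

## 2 Related Work

**Information Complexity of Learning.** Steinke and Zakynthinou [21] introduced conditional mutual information (CMI) and its evaluated form. Hanneke and Wang [14] obtained evaluated CMI $O(d)$ at error $O(d/m)$ by a majority vote, building on [1]. Lower bounds on the information in the hypothesis are known for thresholds [7, 18] and for stochastic convex optimization [6]. At the level of losses, Haghifam et al. [13] treat gradient descent, and Yueksel [27] treats proper learners of linear models at the optimal sample size. Our lower bounds use the fingerprinting method of [8, 11] and, in one application, the Ramsey argument of [4, 18].

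**Learning with Unlabeled Data.** Building a finite cover from unlabeled examples is a standard device in private and agnostic learning [2, 17]. Hopkins, Impagliazzo and Ye [16] show that replicable learning with shared unlabeled data takes $\widetilde\Theta(d^2/\varepsilon^2)$ labels. Theorem 3 below is an information-theoretic counterpart of that result and serves as the benchmark for our inductive bounds. Our transductive learners are Gibbs algorithms [25], in the multilevel form of Asadi and Abbe [5].

**Partial Classes and Stable Prediction.** Partial concept classes [3] express assumptions on the data, such as a margin, within distribution-free learning. Our hard class comes from the clique versus independent set problem of Yannakakis [26], whose relevance to partial classes was noticed in [3]. Random graphs have also been used to separate online from private learnability [28]. Our inductive learner draws on randomized aggregation for private prediction [10] and on the stability of bagging [20].

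## 3 Preliminaries

### 3.1 Notations

Logarithms are natural unless marked, and $[n]=\{1,\dots,n\}$. We write $\mathrm{D_{KL}}$ for relative entropy and $I$ for mutual information. The letters $c,C$ denote positive constants, universal unless stated otherwise. The feature space $\mathcal X$ is countable, and $m\ge2$, $d\ge1$.

### 3.2 Transductive and Inductive Learning

We use the setting of [22] with equal training and test sizes. A *population* is a sequence $D=(z_1,\dots,z_n)$ of examples $z_i=(x_i,y_i)\in\mathcal X\times[0,1]$, where $n=2m$. The *transductive supersample* $\widetilde Z$ is a uniformly random arrangement of $[n]$ into $m$ ordered pairs. Independent fair bits $S=(S_1,\dots,S_m)$ select one index from each pair. The selected indices form the training set $T$ and the others form the test set.

A learner returns a random function $W:\mathcal X\to[0,1]$. An *inductive* learner receives only the multiset of training examples. A *transductive* learner receives $(x_1,\dots,x_n)$, the set $T$ and the training labels. Let $L_i=|W(x_i)-y_i|$ and $L=(L_1,\dots,L_n)$. We write $R_{\rm train}$, $R_{\rm test}$ and $R_{\rm all}$ for the average loss over the training set, the test set and the population.

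For a fixed population we consider three information measures,
$$I_L\triangleq I(S;L\mid\widetilde Z)\ \le\ I_W\triangleq I(S;W\mid\widetilde Z)\ \le\ I_T\triangleq I(T;W).$$
The last two appear in Theorems 3 and 1 of [22], and the first is the evaluated CMI. Theorem 3 of [22], applied to the output $L$, gives
$$\big|\mathbb E[R_{\rm test}(W)-R_{\rm train}(W)]\big|\le\sqrt{2I_L/m}.\tag{1}$$

A *partial class* $\mathcal F$ consists of functions $\mathcal X\to[0,1]\cup\{*\}$, where $*$ means undefined and incurs loss $1$. The class is *total* if $*$ never occurs. Its fat-shattering dimension $\mathrm{fat}(r)$ is the largest number of points $x_i$ with levels $v_i$ such that, for all signs $\sigma_i$, some $f\in\mathcal F$ is defined at these points and satisfies $\sigma_i(f(x_i)-v_i)\ge r$. In the *binary* case, values and labels lie in $\{0,1\}$ and the VC dimension is $\mathrm{fat}(1/2)$.

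A learner is *agnostically $\varepsilon$-accurate* if $\mathbb ER_{\rm test}(W)\le\inf_{f\in\mathcal F}R_{\rm all}(f)+\varepsilon$ for every population. It is *realizably $\varepsilon$-accurate* if this holds whenever some $f\in\mathcal F$ has $R_{\rm all}(f)=0$.

## 4 Information-Theoretic Separations between Transduction and Induction

### 4.1 The Optimal Information of Realizable Induction

The hard class asks for the core of each of $d$ communities in a graph.

**Definition 1 (Split-Graph Class).** *The features are a special point $x_\circ$ and the triples $(j,i,a)$, where $j\in[d]$ is a block, $i\in\mathbb N$ is a name and $a$ is a finitely supported binary sequence. Two triples $(j,i,a)$ and $(j',i',a')$ are adjacent if $j=j'$, $i\ne i'$ and $a(i')\ne a'(i)$. The class $\mathcal H_d$ consists of the partial binary functions with value $0$ at $x_\circ$ such that, in each block, the points with value $1$ form a clique and the points with value $0$ form an independent set.*

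Two adjacent points cannot both have value $0$, and two nonadjacent points of one block cannot both have value $1$. Points in different blocks do not constrain each other. Hence $\mathcal H_d$ has VC dimension $d$.

**Theorem 1.** *Let $0<\varepsilon\le1/4$.*

*(a) If $\varepsilon m\ge16d$, every partial binary class of VC dimension $d$ has a realizably $\varepsilon$-accurate inductive learner such that, on every realizable population,*
$$I_L\le\frac{Cd}{\log(2+\varepsilon m/d)}.$$

*(b) For every $m$, every realizably $\varepsilon$-accurate inductive learner for $\mathcal H_d$ has a realizable population on which*
$$I_L\ge\frac{cd}{\log(2+\varepsilon m/d)}.$$

At $\varepsilon\asymp d/m$, part (a) recovers the order $d$ of [14] for a random pairing. It improves on that order whenever $\varepsilon m/d\to\infty$, for total classes as well. Part (b) shows that no further improvement is possible in general.

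The learner is short to describe. Let $h_K$ be the one-inclusion predictor trained on $K$ (Lemma 1). Let $K_j$ keep each training example independently with probability $2^{-j}$, and put $p_j(x)=\mathbb P\{h_{K_j}(x)=1\mid T\}$. Let $\mu(t)=3t^2-2t^3$ be the majority-of-three polynomial and $J=\lfloor\log_2(\varepsilon m/(8d))\rfloor$. Independently for each $x$, the learner draws $W(x)\in\{0,1\}$ with
$$\mathbb P\{W(x)=1\mid T\}=\sin^2\Big(\frac{\pi}{2J}\sum_{j=1}^J\mu(p_j(x))\Big).\tag{2}$$
Each subsample size alone would cost information $O(d)$. The fluctuations at different sizes are almost orthogonal, so averaging $J$ of them divides the cost by $J$.

For the lower bound, we give each node a hidden position whose sign is its label. An inductive learner can locate a test node only through its random edges to training nodes. Its test losses must therefore correlate with those edges, while they are uncorrelated with the edges to other test nodes. The Fisher information of an edge diverges logarithmically as both endpoints approach the decision boundary, and this produces the same logarithm as in (a).

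### 4.2 The Optimal Information of Agnostic Induction

If a small fraction of the nodes may fall outside the model, even the logarithmic gain disappears.

**Theorem 2.** *Let $0<\varepsilon\le1/8$.*

*(a) If $m\ge Cd/\varepsilon^3$, every partial binary class of VC dimension $d$ has an agnostically $\varepsilon$-accurate inductive learner with $I_T\le Cd/\varepsilon$ on every population.*

*(b) For every $m$, every agnostically $\varepsilon$-accurate inductive learner for $\mathcal H_d$ has a population on which $I_L\ge cd$.*

Thus, at fixed accuracy, no amount of labeled data lets an inductive learner for $\mathcal H_d$ push the right side of Eq. (1) below order $\sqrt{d/m}$ in the worst case.

### 4.3 Comparison with Transductive Learners

**Theorem 3.** *Fix any partial binary class of VC dimension $d$, and let $0<\varepsilon\le1/4$.*

*(a) If $m\ge Cd/\varepsilon^3$, some agnostically $\varepsilon$-accurate transductive learner has $I_T\le Cd^2/(\varepsilon^4m)$ on every population.*

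*(b) If $\varepsilon\le1/16$ and $m\ge d$, every agnostically $\varepsilon$-accurate transductive learner has a population on which $I_L\ge cd^2/(\varepsilon^2m)$.*

At fixed accuracy, Eq. (1) now has order $d/m$, the square of its best inductive value. The transductive learner builds its candidate hypotheses from features chosen independently of the split, so it pays only for selecting among them. Theorems 1–3 immediately give the following separation.

**Corollary 1.** *Fix $\varepsilon=1/8$ and $0<\delta\le1$. For every partial binary class of VC dimension $d$, an agnostically accurate transductive learner achieves $I_T\le\delta$ once $m\ge Cd^2/\delta$. For $\mathcal H_d$, a realizably accurate inductive learner that guarantees $I_L\le\delta$ needs $m\ge d(e^{cd/\delta}-2)$. If $\delta<cd$, no agnostically accurate inductive learner guarantees $I_L\le\delta$ at any sample size.*

### 4.4 Learning Rates Certified by Information

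An information bound explains a learning rate when it is as small as the excess risk. For any of our three measures $I$, define the *certified rate* as the infimum of those $\varepsilon$ for which some learner is agnostically $\varepsilon$-accurate and has $\sqrt{2I/m}\le\varepsilon$ on every population.

**Theorem 4.** *Let $p>0$, and use any of the measures $I_L,I_W,I_T$. Suppose that a partial class satisfies $\mathrm{fat}(r)\le Ar^{-p}$ for $0<r\le1$. Up to powers of $\log m$ and constants depending on $A$ and $p$, its certified rate is at most*
$$m^{-1/\max(2,\,p+1)}\ \text{ for transductive learners},\qquad m^{-1/(p+2)}\ \text{ for inductive learners}.$$
*There is a single partial class with $\mathrm{fat}(r)\le r^{-p}$ for which both expressions are also lower bounds, in the same sense.*

For total classes with $\mathrm{fat}(r)\asymp r^{-p}$, the classical minimax rate is $m^{-1/\max(2,p)}$ up to logarithms. A cover at a single scale gives only $m^{-1/(p+2)}$. By Theorem 4, inductive information bounds do no better than this single-scale argument in the worst case. Transductive bounds attain the minimax rate when $p\le1$.

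## 5 Applications

### 5.1 Semi-supervised Regression

When the hypothesis is observed, the separation already appears for familiar total classes on the line.

**Proposition 1.** *Consider the $\{0,r\}$-valued step functions on $\mathbb Q$ that start at $0$ and have at most $2b-1$ jumps. For every $m$, every realizably $(r/8)$-accurate inductive learner has $\sup_DI_W\ge3b/64$, where $D$ ranges over realizable populations.*

For $r=1$ this class has VC dimension $2b-1$, which supplies the remaining entry of the table in Section 1. Now let $\mathcal V_p$ consist of the functions $f:\mathbb Q\to[0,1]$ with $\sum_i|f(x_{i+1})-f(x_i)|^p\le1$ along every increasing sequence.

**Corollary 2.** *For $\mathcal V_p$ and either measure $I_W$ or $I_T$, the transductive and inductive certified rates are $m^{-1/\max(2,p+1)}$ and $m^{-1/(p+2)}$, up to powers of $\log m$ and constants depending on $p$.*

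For functions of bounded variation ($p=1$), the bounds of [22] thus certify the minimax rate $m^{-1/2}$ up to logarithms. For a learner that ignores the unlabeled features, they cannot certify a rate better than order $m^{-1/3}$.

### 5.2 Graph Learning

Consider a graph on $n$ nodes with $d$ known communities. Each community consists of a fully connected core and a periphery with no internal edges, and the task is to identify the core nodes. An inductive node classifier sees the labeled training subgraph and classifies each new node from its community and its edges to that subgraph. It is a special case of an inductive learner for $\mathcal H_d$. By the proof of Theorem 1(b), if its test error is at most $1/4$ on all such graphs, then $I_L\ge cd/\log(2+m/d)$ on one of them.

A transductive classifier can choose any valid core–periphery partition of the whole graph without reading a label. A clique and an independent set share at most one node, so this partition is wrong on at most $2d$ nodes. Its expected test error is at most $d/m$, and $I_T=0$. On this problem all of the necessary information is due to the inductive protocol, whatever the architecture or optimizer.

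## 6 Conclusion

We have shown that information-theoretic bounds distinguish transduction from induction, and we have measured the gap with matching upper and lower bounds. Three limitations remain. Our inductive lower bounds for losses use partial classes, and for total classes we prove a separation only when the hypothesis is observed. Our lower bounds concern joint information and do not apply to the per-example measures in Corollary 1 of [22]. Finally, our learners are not designed to be computationally efficient.

## A Notations and Lemmas

**Lemma 1 (One-inclusion predictor [15, 3]).** *For a partial binary class of VC dimension at most $d$, there is a deterministic map from finite multisets $K$ of labeled examples to functions $h_K:\mathcal X\to\{0,1\}$ with the following property. If $K$ is realizable, then $h_K$ is correct on $K$, and at most $d$ members $z$ of $K$ are misclassified by $h_{K\setminus z}$.*

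We use the following consequence. Label $q+1$ exchangeable points by a concept $f$, and train on those of the first $q$ at which $f$ is defined. Then the probability that $f$ is defined at the last point and the prediction there is wrong is at most $d/(q+1)$.

For the lower bounds, $D$ is drawn at random together with hidden variables $\Theta$, independently of $(\widetilde Z,S)$. Information measures are computed for each fixed $D$ and then averaged. Fix $k<m$ and let $O$ be $L$ or $W$. A *score* assigns to each index $h$ a number $G_h$ determined by $(D,\Theta,\widetilde Z,S_1,\dots,S_k,O)$. We write $G_i^{\rm tr}$ and $G_i^{\rm te}$ for the scores of the training and test members of pair $i$. The test members of the first $k$ pairs form the *probe set* $P$, which a score may use.

**Lemma 2.** *(a) If $|G_h|\le1/8$ for all $h$, then*
$$\mathbb E\,I(S;O\mid\widetilde Z)\ge\sum_{i>k}\mathbb E\big[G_i^{\rm tr}-G_i^{\rm te}-4(G_i^{\rm te})^2\big].$$

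*(b) Let $k=\lfloor m/2\rfloor$, $\gamma,V>0$ and $M=6V/\gamma$. Suppose that a score satisfies, for all $i>k$,*
$$\mathbb EG_i^{\rm tr}\ge\gamma,\qquad\mathbb EG_i^{\rm te}=0,\qquad\mathbb E(G_i^{\rm te})^2\le V,\qquad\mathbb E\big[|G_i^{\rm tr}|\mathbf 1\{|G_i^{\rm tr}|>M\}\big]\le V/M.$$
*Then $\mathbb E\,I(S;O\mid\widetilde Z)\ge m\gamma^2/(192V)$.*

*Proof.* Let $\mathcal B=(D,\Theta,\widetilde Z,S_1,\dots,S_k)$. The learner does not see $\Theta$ and the bits are independent, so the chain rule gives
$$\mathbb E\,I(S;O\mid\widetilde Z)\ge\sum_{i>k}I(S_i;O\mid\mathcal B).$$
For $|a|,|b|\le1/8$, the number $x=a-b-4b^2$ satisfies $|x|\le|a|+\frac32|b|\le5/16$. Hence $e^x\le1+x+0.6x^2$ and $x^2\le3.25(a^2+b^2)$. Adding the same estimate with $a$ and $b$ exchanged yields
$$e^{a-b-4b^2}+e^{b-a-4a^2}\le2.$$
The Donsker–Varadhan formula for the fair bit $S_i$ now proves (a).

For (b), apply (a) to $G_h\mathbf 1\{|G_h|\le M\}/(8M)$. Truncation changes each of the two means by at most $V/M$. Each of the at least $m/2$ terms is therefore at least $(\gamma-2.5V/M)/(8M)\ge\gamma^2/(96V)$. ∎

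**Lemma 3.** *Consider a tree of depth $K$, chosen independently of the split, whose leaves are hypotheses. Suppose that every node of depth $k-1$ has at most $e^{H_k}$ children, and that the leaves below it differ by at most $\Delta_k$ at each $x_i$. For any $\beta_1,\dots,\beta_K>0$, a leaf $W$ can be selected from the training examples so that*
$$\mathbb ER_{\rm train}(W)\le\mathbb E\min_{\text{leaves }g}R_{\rm all}(g)+\sum_k\frac{H_k}{\beta_k},\qquad I_T\le\frac1{8m}\sum_k\beta_k^2\Delta_k^2.$$

*Proof.* Condition on the tree, which can only increase $I_T$. For $U\subseteq[n]$, give a leaf $g$ the value $F_U(g)=\frac1m\sum_{i\in U}|g(x_i)-y_i|$. At a node $v$ of depth $k-1$, let $e^{-\beta_kF_U(v)}$ be the average of $e^{-\beta_kF_U(v')}$ over its children $v'$. Let $Q_U$ be the law of the path that chooses each child with probability proportional to $e^{-\beta_kF_U(v')}$. The learner uses $Q_T$.

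The Gibbs variational principle gives
$$\mathbb E[F_T(v')\mid v,T]\le F_T(v)\le\min_{v'}F_T(v')+H_k/\beta_k.$$
Iterating both inequalities proves the first claim.

The recursion is monotone and commutes with adding constants. Removing one example therefore changes the values of the children of $v$ by amounts that lie in an interval of length $\Delta_k/m$. An exponential tilt by a function of range $b$ has relative entropy at most $b^2/8$. By the chain rule,
$$\mathrm{D_{KL}}(Q_T\|Q_{T\setminus i})\le\frac1{8m^2}\sum_k\beta_k^2\Delta_k^2.\tag{3}$$

List $T$ in random order as $Z_1,\dots,Z_m$ and put $a_i=I(Z_i;W\mid Z_{<i})$. Then $I_T=\sum_ia_i$, and $a_m$ is at most the right side of (3). It remains to show $a_i\le a_{i+1}$, which is an instance of the entropy contraction in [9]. Exchangeability and the chain rule give
$$a_{i+1}-a_i=I(Z_i;Z_{i+1}\mid W,Z_{<i})-\log\frac N{N-1},\qquad N=n-i+1.$$
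Given $(W,Z_{<i})$, the two indices are distinct and have the same law on $N$ points. Independent draws from that law are distinct with probability at most $1-1/N$. The mutual information above is therefore at least $\log\frac N{N-1}$. ∎

## B Proof of Theorem 1(a)

Fix a realizable population and use the learner in Eq. (2). For $U\subseteq[n]$, let $e_{j,i}(U)$ be the probability that $h_K$ misclassifies $z_i$ when $K$ keeps each member of $U$ with probability $\rho_j=2^{-j}$. Put $\bar e_i(U)=\frac1J\sum_j\mu(e_{j,i}(U))$. Both $\mu$ and $t\mapsto\sin^2(\pi t/2)$ commute with $t\mapsto1-t$, so
$$\mathbb P\{L_i=1\mid T\}=\sin^2(\pi\bar e_i(T)/2).$$

**Accuracy.** Given its size, $K_j$ is a uniform subset of the population. By Lemma 1,
$$\sum_{i=1}^n\mathbb Ee_{j,i}(T)\le n\,\mathbb E\frac d{|K_j|+1}\le\frac{2d}{\rho_j}.\tag{4}$$
Since $\sin^2t\le t$ and $\mu(t)\le9t/8$, we obtain $\mathbb ER_{\rm test}(W)\le8d\,2^J/m\le\varepsilon$.

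**From information to influences.** Given $T$, the losses at distinct features are independent, and repeated features have equal losses. Hence $I_L\le\sum_iI(S;L_i\mid\widetilde Z)$.

A bit with conditional mean $q(S)$ has mutual information $\mathrm{Ent}(q)+\mathrm{Ent}(1-q)$ with $S$, where $\mathrm{Ent}(q)=\mathbb E[q\log q]-\mathbb Eq\log\mathbb Eq$. The logarithmic Sobolev inequality on the cube [12] states that
$$\mathrm{Ent}(f^2)\le\frac12\sum_l\mathbb E\big(f(S)-f(S^{(l)})\big)^2,$$
where $S^{(l)}$ has bit $l$ flipped. Apply it to $\sin(\pi\bar e_i/2)$ and $\cos(\pi\bar e_i/2)$. Writing $T^{(l)}$ for the training set after the flip, we get
$$I_L\le\frac{\pi^2}8\sum_{i,l}\mathbb E\big(\bar e_i(T)-\bar e_i(T^{(l)})\big)^2\le\frac{\pi^2}2\sum_i\mathbb E\sum_{h\in T}\big(\bar e_i(T)-\bar e_i(T\setminus h)\big)^2.\tag{5}$$
The second step compares both sets with $T\cap T^{(l)}$ and uses their symmetry.

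**One scale.** Fix $T,i,j$, and abbreviate $e=e_{j,i}$ and $\rho=\rho_j$. Let $f(K)$ be the indicator that $h_K$ misclassifies $z_i$. For $h\in T$,
$$e(T)-e(T\setminus h)=\frac{\mathbb E_K[f(K)(\mathbf 1\{h\in K\}-\rho)]}{1-\rho}.$$
The functions $(\mathbf 1\{h\in K\}-\rho)/\sqrt{\rho(1-\rho)}$ are orthonormal and $\rho\le1/2$. Bessel's inequality gives the bagging stability bound (compare [20])
$$\sum_{h\in T}(e(T)-e(T\setminus h))^2\le2\rho\,e(T).$$
Also $e(T\setminus h)\le2e(T)$ and $0\le\mu'(t)\le6t$. Therefore
$$\Big(\sum_{h\in T}\big(\mu(e(T))-\mu(e(T\setminus h))\big)^2\Big)^{1/2}\le12e(T)\sqrt{2\rho\,e(T)}\le17\sqrt\rho\;e(T).\tag{6}$$

**Summing the scales.** Insert (6) into (5) with the triangle inequality in $\ell_2$. Then use $e_{j,i}e_{j',i}\le e_{\min(j,j'),i}$ and (4):
$$I_L\le\frac C{J^2}\sum_{j,j'}\sqrt{\rho_j\rho_{j'}}\sum_i\mathbb E[e_{j,i}(T)e_{j',i}(T)]\le\frac{Cd}{J^2}\sum_{j,j'}2^{-|j-j'|/2}\le\frac{Cd}J.$$
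Since $\varepsilon m\ge16d$, we have $J\ge c\log(2+\varepsilon m/d)$. ∎

## C Proof of Theorems 1(b) and 2(b)

Fix $r,\alpha\in(0,1]$ and a symmetric function $\omega:(-1,1)^2\to[0,\pi/2]$. Assume that $s\mapsto\omega(s,t)$ is nondecreasing and Lipschitz for each $t\ne0$, and denote its derivative by $\omega'(s,t)$. Generate a population as follows, using independent draws.

1. Each index $i$ is *active* with probability $\alpha$. An active index receives a uniform block $j_i\in[d]$ and a uniform type $t_i\in(-1,1)$.
2. Two indices are *linked* if they are active and in the same block. For linked $i,h$, the edge $A_{ih}=A_{hi}$ equals $1$ with probability $\sin^2\omega(t_i,t_h)$. All other edges are $0$.
3. For each $i<h$, draw a fair bit $a_i(h)$ and set $a_h(i)=a_i(h)\oplus A_{ih}$. All other entries are $0$.
4. An active index has feature $(j_i,i,a_i)$ and label $r\mathbf 1\{t_i>0\}$. An inactive index has the example $(x_\circ,0)$.

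Each of the two bits in step 3 is, on its own, independent of the edge. This gives the following property.

**(H)** Given all activities, blocks, types and edges, the law of the features indexed by a set $U$ depends only on the activities and blocks in $U$ and the edges inside $U$.

**Lemma 4.** *Let $\lambda=\alpha m/d$, and let $\tau\in[0,1]$ satisfy $\lambda\tau\le1/16$. Suppose that $\Lambda\ge1$ and $\mathbb E[4\omega'(s,t)^2\mathbf 1\{|t|\ge\tau\}]\le\Lambda$ for independent uniform $s,t$. If an inductive learner has $\mathbb ER_{\rm test}(W)\le r\alpha/4$ on this random population, then $\mathbb EI_L\ge cd/\Lambda$.*

*Proof.* Put $\ell_i=\min(L_i/r,1)$ and $\chi(s)=s-\mathrm{sign}(s)$. For linked $i,h$, let $\sigma_{ih}$ be the derivative in $t_i$ of the log-probability of the observed edge:
$$\sigma_{ih}=\begin{cases}2\omega'\cot\omega&\text{if }A_{ih}=1,\\-2\omega'\tan\omega&\text{if }A_{ih}=0,\end{cases}$$
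with $\omega$ and $\omega'$ evaluated at $(t_i,t_h)$. Terms involving unlinked pairs are $0$.

Given the types, $\sigma_{ih}$ has mean $0$, second moment at most $4\omega'^2$, and absolute mean $2\,\partial_s\sin^2\omega$. By monotonicity, the last quantity averages to at most $1$ over $t_i$, for every $t_h$.

Take $k=\lfloor m/2\rfloor$, put $\kappa=k\alpha/m$, and use the score
$$G_h=\mathbf 1\{|t_h|\ge\tau\}\sum_{i\in P}\chi(t_i)\,\ell_i\,\sigma_{ih}.$$
Two indices are linked with probability $\alpha^2/d$, and $k\alpha^2/d=\kappa\lambda$.

**Test members.** Let $h\notin P$ be a test index. Condition on the split, all activities, blocks and types, all features except that of $h$, and $W$. This fixes $\ell_i$ for $i\in P$. Because the learner is inductive, (H) shows that the edges at $h$ are still independent with their original laws. Thus
$$\mathbb EG^{\rm te}=0,\qquad\mathbb E(G^{\rm te})^2\le\kappa\lambda\Lambda.$$

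**Training members.** Fix $T$ and a test index $i$. Condition on the activities, blocks and types in $T$, and on $i$ being active in a given block. Let $e(s)=\mathbb E[\ell_i\mid t_i=s]$, and let $P_s$ be the law of the vector $A$ of edges between $i$ and $T$. By (H) with $U=T\cup\{i\}$,
$$e(s)=\sum_AP_s(A)\,\phi_{\mathrm{sign}(s)}(A),$$
where $\phi_+$ and $\phi_-$ do not depend on $s$. They are the expected clipped losses of the same prediction against the labels $r$ and $0$, so $\phi_++\phi_-\ge1$. Since $P_s$ is continuous in $s$, it follows that $e(0^+)+e(0^-)\ge1$.

On each side of $0$, the function $e$ is Lipschitz and, almost everywhere,
$$e'(s)=\mathbb E\Big[\ell_i\sum_{h\in T}\sigma_{ih}\,\Big|\,t_i=s\Big].$$
Edge values of probability zero contribute nothing, because the derivative of their probability also vanishes. Integrating by parts on both sides of $0$,
$$\frac12\int_{-1}^1\chi e'=\frac{e(0^+)+e(0^-)}2-\frac12\int_{-1}^1e\ \ge\ \frac12-\frac12\int_{-1}^1e.$$
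Removing the conditioning and using the accuracy assumption, we obtain for a uniformly random test index $i$
$$\mathbb E\sum_{h\in T}\chi(t_i)\ell_i\sigma_{ih}\ge\frac\alpha2-\frac\alpha4=\frac\alpha4.$$
Discarding the terms with $|t_h|<\tau$ costs at most $m(\alpha^2/d)\tau=\alpha\lambda\tau\le\alpha/16$. Given $(D,\Theta,T,W)$, the set $P$ is a uniform $k$-subset of the test set, and the training member of any later pair is independently uniform in $T$. Hence
$$\mathbb EG^{\rm tr}\ge\gamma\triangleq3\kappa/16.$$

**Tails.** We have $|G_h|\le B_h\triangleq\mathbf 1\{|t_h|\ge\tau\}\sum_{i\in P}|\sigma_{ih}|$, and $B_h$ does not involve the learner. Given the split and the activity, block and type of $h$, its summands are independent. Their sum has conditional mean $\nu\le\lambda$, and $\mathbb E(B_h-\nu)^2\le\kappa\lambda\Lambda$. If $M\ge2\lambda$, then $B_h\le4(B_h-\nu)^2/M$ on the event $B_h>M$. Therefore
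$$\mathbb E\big[|G^{\rm tr}|\mathbf 1\{|G^{\rm tr}|>M\}\big]\le4\kappa\lambda\Lambda/M.$$

Lemma 2(b) applies with $V=4\kappa\lambda\Lambda$, since $M=6V/\gamma=128\lambda\Lambda\ge2\lambda$. It gives $\mathbb EI_L\ge cm\kappa/(\lambda\Lambda)=c(k/m)\,d/\Lambda$, and $k\ge m/3$. ∎

**Proof of Theorem 1(b).** Take $r=1$, $\alpha=4\varepsilon$ and $\tau=1/(16\max(1,\lambda))$. Set $\omega=\pi/2$ when both types are positive and $\omega=0$ when both are negative. For $s>0>t$, set
$$\omega(s,t)=\omega(t,s)=\arctan(s/|t|).$$
For each $t\ne0$ this extends to a nondecreasing Lipschitz function of $s$. In each block the positive types form a clique and the negative types form an independent set, so the population is almost surely realizable.

We have $\omega'=|t|/(s^2+t^2)$ when $st<0$ and $\omega'=0$ when $st>0$. Consequently
$$\mathbb E[4\omega'^2\mathbf 1\{|t|\ge\tau\}]\le2\int_\tau^1\!\int_0^\infty\frac{t^2}{(s^2+t^2)^2}\,ds\,dt=\frac\pi2\log\frac1\tau.$$
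Lemma 4 with $\Lambda=\frac\pi2\log(1/\tau)\le C\log(2+\varepsilon m/d)$ completes the proof. ∎

**Proof of Theorem 2(b).** Take $r=\alpha=1$ and $\tau=0$. Let $b(s)$ be $1/2+4s$ clipped to $[0,1]$, and set $\omega(s,t)=\frac\pi4(b(s)+b(t))$. In each block, types above $1/8$ form a clique and types below $-1/8$ form an independent set. Some concept is thus correct whenever $|t_i|>1/8$, and its expected risk is at most $1/8$. An accurate learner then has expected test risk at most $1/4$. Since $0\le\omega'\le\pi$, Lemma 4 applies with $\Lambda=4\pi^2$. ∎

## D Proof of Theorems 2(a) and 3

Let $q=\lceil4d/\varepsilon\rceil$. Given $q$ features, assign each of them $0$, $1$ or $*$ in all possible ways, and run the one-inclusion predictor on those not assigned $*$. This produces a list of at most $3^q$ functions. Suppose that the features are drawn independently and uniformly from a multiset of examples. By Lemma 1, for each concept $f$, the expected least risk of a listed function on that multiset is at most the risk of $f$ plus $\varepsilon/4$.

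**Proof of Theorem 2(a).** Draw the $q$ indices from $T$, and return a listed function of least training risk. Given $T$, the law of the indices has relative entropy $q\log2$ from the uniform law on $[n]^q$. The choice within the list adds at most $q\log3$. Hence $I_T\le q\log6$. By Eq. (1), the excess risk is at most $\varepsilon/4+\sqrt{2q\log6/m}\le\varepsilon$. ∎

**Proof of Theorem 3(a).** Draw the indices from $[n]$, independently of the split. Apply Lemma 3 with depth one, $H_1=q\log3$, $\Delta_1=1$ and $\beta_1=4H_1/\varepsilon$. Then $I_T\le\beta_1^2/(8m)\le Cd^2/(\varepsilon^4m)$. By Eq. (1), the excess risk is at most $\varepsilon/2+\beta_1/(2m)\le\varepsilon$. ∎

Theorem 3(b) is the case $r=1$ of the next lemma.

**Lemma 5.** *Suppose that $\mathcal F$ realizes all of $\{0,r\}^d$ on some $d\le m$ points, and let $\varepsilon\le r/16$. Every agnostically $\varepsilon$-accurate transductive learner has a population with $I_L\ge cr^2d^2/(\varepsilon^2m)$.*

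*Proof.* Let $\delta=8\varepsilon/r\le1/2$, and draw $\theta_1,\dots,\theta_d$ independently and uniformly from $[-\delta,\delta]$. Each index independently chooses one of the $d$ points, numbered $j_i$, uniformly at random. It then draws a sign $\xi_i$ with mean $\theta_{j_i}$, and its label is $r(1+\xi_i)/2$.

For a test index, write $\ell_i=\min(L_i/r,1)=b_i-\xi_is_i/2$, where $b_i\ge1/2$ and $s_i\in[-1,1]$ are determined by the prediction. The function that follows the signs of $\theta$ has expected risk $r(1/2-\delta/4)$. For a uniformly random test index, accuracy therefore implies
$$\mathbb E[\theta_{j_i}s_i]\ge\delta/2-2\varepsilon/r=\delta/4.$$

Put $\zeta_i=(\xi_i-\theta_{j_i})/(1-\theta_{j_i}^2)$, so that $|\zeta_i|\le2$, and put $\psi(\theta)=(1-\theta^2/\delta^2)/2$. With $k=\lfloor m/2\rfloor$, use the score
$$G_h=\psi(\theta_{j_h})\,\zeta_h\cdot\frac dk\sum_{i\in P:\,j_i=j_h}(-2\zeta_i\ell_i).$$
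The learner never sees a test label. Hence $\mathbb EG^{\rm te}=0$, and averaging $-2\zeta_i\ell_i$ over $\xi_i$ gives $s_i$.

The sum of $\zeta_h$ over the training indices with $j_h=j$ is the derivative in $\theta_j$ of the log-likelihood of the training labels. Since $\psi(\pm\delta)=0$, integration by parts yields
$$\mathbb EG^{\rm tr}=\frac dm\,\mathbb E\Big[\psi(\theta_{j_i})\,s_i\sum_{h\in T:\,j_h=j_i}\zeta_h\Big]=\frac d{m\delta^2}\,\mathbb E[\theta_{j_i}s_i]\ge\frac d{4m\delta}.$$

Finally, $|G_h|\le4(d/k)N_h$, where $N_h$ counts the probes with $j_i=j_h$. For $h\notin P$ it is binomial with parameters $k$ and $1/d$. Both members of a pair thus have second moment at most $16(1+d/k)\le64$. Apply Lemma 2(b) with $\gamma=d/(4m\delta)$ and $V=64$. ∎

## E Proof of Theorem 4

Constants here may depend on $A$ and $p$. We use the boosting compression of [3] in the following form.

**Lemma 6.** *Let $1/n\le r\le1$. To each set $U$ of at most $n$ features one can assign a set $\mathcal G_r(U)$ of total functions, increasing in $U$, with $\log|\mathcal G_r(U)|\le C(1+\mathrm{fat}(r))\log^2n$. Every $f\in\mathcal F$ is within $2r$ of some member of $\mathcal G_r(U)$ at all points of $U$ where $f$ is defined.*

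*Proof.* Let $\Gamma=r\mathbb Z\cap[0,1]$. On $\mathcal X\times\Gamma$, set $c_f(x,v)=1$ if $f(x)\ge v+r$ and $c_f(x,v)=0$ if $f(x)\le v-r$, leaving it undefined otherwise. No shattered set contains two points with the same $x$. This binary class therefore has VC dimension at most $d_r=\max(1,\mathrm{fat}(r))$.

Consider the at most $n(n+1)$ points of $U\times\Gamma$ where $c_f$ is defined. For every distribution on them, the one-inclusion predictor trained on $3d_r$ draws has expected error at most $1/3$. By the minimax theorem, some mixture of such predictors errs with probability at most $1/3$ at each point. By Hoeffding's inequality, a majority $b$ of $\lceil C\log n\rceil$ of them agrees with $c_f$ at all these points.

Set $g(x)=\max\{v:b(x,v)=1\}$, with value $0$ if there is no such $v$. Then $|g-f|\le2r$ where required. Let $\mathcal G_r(U)$ contain every function obtained in this way from $\lceil C\log n\rceil$ lists of at most $3d_r$ elements of $U\times\Gamma\times\{0,1\}$. Counting the lists gives the size bound. ∎

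**Inductive upper bound.** Minimize the training risk over $\mathcal G_r(\{x_i:i\in T\})$. The output lies in $\mathcal G_r(\{x_1,\dots,x_n\})$, so $I_T\le Cr^{-p}\log^2n$. By Eq. (1), the certified rate is at most $2r+Cr^{-p/2}m^{-1/2}\log n$. Take $r=m^{-1/(p+2)}$.

**Transductive upper bound.** Let $\eta=m^{-1/\max(2,p+1)}$, $K=\lceil\log_2(1/\eta)\rceil$ and $r_k=2^{-k}$. Build a tree with root $g_0\equiv1/2$. The children of a node $g_{k-1}$ are the functions in $\mathcal G_{r_k}(\{x_1,\dots,x_n\})$, each clipped pointwise to $[g_{k-1}-2r_{k-1},\,g_{k-1}+2r_{k-1}]$.

Clipping to an interval that contains $f(x)$ does not increase the distance to $f(x)$. By induction, each $f\in\mathcal F$ is within $2r_K\le2\eta$ of some leaf at all population points where it is defined. Leaves below a node of depth $k-1$ differ by at most $16r_k$.

Apply Lemma 3 with $H_k=Cr_k^{-p}\log^2n$ and $\beta_k=KH_k/\eta$. The expected training risk is at most $\inf_fR_{\rm all}(f)+3\eta$, and
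$$\sqrt{2I_T/m}\le C\log^{7/2}n\;\frac{\max(1,\eta^{1-p})}{m\eta}=C\eta\log^{7/2}n.$$
Eq. (1) completes the upper bound.

**Lower bounds.** Take the union over $k\ge0$ of the scaled classes $2^{-k}\mathcal H_{\lfloor2^{kp}\rfloor}$ on disjoint domains, with each function undefined outside its own domain. A set shattered at scale $r$ lies in one domain with $2^{-k}\ge2r$, so $\mathrm{fat}(r)\le r^{-p}$.

Suppose that a learner is agnostically $\varepsilon$-accurate and always has $I_L\le m\varepsilon^2/2$. We may assume $\varepsilon\le1/16$. Choose $r=2^{-k}\in[16\varepsilon,32\varepsilon)$, and use $d=\min(\lfloor r^{-p}\rfloor,m)$ blocks of the corresponding class.

For a transductive learner, Lemma 5 gives $m\varepsilon^2\ge cd^2/m$, so $\varepsilon\ge cm^{-1/(p+1)}$. Lemma 5 with $r=d=1$ also gives $\varepsilon\ge cm^{-1/2}$.

For an inductive learner, use Lemma 4 with $\alpha=1$, $\tau=d/(16m)$ and the function $\omega$ from the proof of Theorem 1(b). It gives $m\varepsilon^2\ge cd/\log m$, so $\varepsilon\ge c(m\log m)^{-1/(p+2)}$. ∎

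## F Proof of Proposition 1 and Corollary 2

**Proof of Proposition 1.** Put $w=\min(W/r,1)$. Fix an integer $K$. Below, $o(1)$ refers to $K\to\infty$ with $m$ and $b$ fixed.

Given $m+1$ distinct integers, choose the one preceded by exactly $t$ others as a query. Label the other $m$, in increasing order, by $y\in\{0,r\}^m$, and train on them. Color the $(m+1)$-set by the values of $\mathbb Ew(\text{query})$ for all $(t,y)$, rounded to precision $2^{-K}$. By Ramsey's theorem, there is an infinite set of integers on which these expectations are within $2^{-K}$ of fixed numbers $q_t(y)$.

Take $b\,2^{3K}$ elements of this set and cut them into $b$ consecutive blocks of equal size. Label the lower half of each block $0$ and the upper half $r$. Draw the population independently and uniformly from these examples, so that it is realizable.

Let the hidden variable $\Theta$ be uniform on $\{K+1,\dots,2K\}$, and cut each block into consecutive cells of size $2^\Theta$. Define $G_h\in[0,1]$ as the absolute difference between the means of $w$ on the two halves of the cell containing $x_h$. A test point is independent of $W$, so orthogonality of the Haar functions gives $\mathbb E(G^{\rm te})^2\le1/K$.

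Now condition on $\Theta$ and on the cells of the training points, which are distinct with probability $1-o(1)$. This determines the order of these points and their labels $y$. The $t$-th smallest point $X_t$ is uniform in its cell. For $x$ in that cell,
$$\mathbb Ew(x)=q_{t-1}(y)+\big(q_t(y)-q_{t-1}(y)\big)\,\mathbb P\{X_t<x\}+o(1).$$
The means of $\mathbb P\{X_t<x\}$ over the two halves of the cell differ by $1/2$. The expected score of $X_t$ is therefore at least $|q_t(y)-q_{t-1}(y)|/2-o(1)$.

Within a block, the mean of $\mathbb Ew$ on the upper half minus its mean on the lower half is at most $\sum_t|q_t(y)-q_{t-1}(y)|+o(1)$, where the sum runs over the training points in that block. By accuracy, this difference is at least $3/4$ on average over the blocks and the conditioning. Hence $\mathbb EG^{\rm tr}\ge3b/(8m)-o(1)$. Lemma 2(a), with $k=0$, $O=W$ and the score $G/8$, gives $\mathbb EI_W\ge3b/64-o(1)$. ∎

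**Proof of Corollary 2.** Suppose that $\mathcal V_p$ shatters $d$ points at scale $r$, and take the two functions with opposite alternating patterns. Between any two consecutive points, one of them moves by at least $2r$. Thus $(d-1)(2r)^p\le2$, and the upper bounds of Theorem 4 apply.

Conversely, $\mathcal V_p$ contains every $\{0,r\}$-valued step function with at most $r^{-p}$ jumps. In particular it realizes all of $\{0,r\}^{\lfloor r^{-p}\rfloor}$, so the transductive lower bound follows from Lemma 5 as in Appendix E. For an inductive learner and small $\varepsilon$, Proposition 1 with $r=8\varepsilon$ and $b=\lfloor r^{-p}/2\rfloor$ gives $m\varepsilon^2\ge c\varepsilon^{-p}$, with $c$ depending on $p$. ∎
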